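# Overfitting a Multiclass Test Set with Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate at which adaptive reuse can overfit a multiclass test set is known when each evaluation returns the accuracy. Evaluations often return more, such as per-class scores or the whole confusion matrix. With $n$ uniformly labelled examples, $K$ classes and $k$ confusion matrices, the known upper and lower bounds on the bias differ by a power of $K$. We show that the largest achievable bias is $\tilde\Theta(\min\{1,\sqrt{k/n}+kK^2/n\})$ for all $n\ge K$ and $k>\lceil\log_2K\rceil$. When $n$ exceeds a fixed polynomial in $k$ and $K$, it is $\Theta(\sqrt{k\ln K/n})$. We also determine the worst-case rate for reports that count $M$ types of error. These results rest on a new generalisation bound in which the information released enters linearly. It improves on the description-length bound by a factor of up to $\sqrt K$, ignoring logarithms.

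## 1 Introduction

Progress in machine learning is measured on test sets that are used many times. Each new model may depend on earlier results, so its test accuracy may be biased. The standard way to control this bias is to bound the information that the results reveal (Dwork et al., 2015; Blum and Hardt, 2015; Russo and Zou, 2016; Xu and Raginsky, 2017).

Feldman, Frostig and Hardt (2019a) showed in this way that having many classes protects a test set. With $n$ examples and $K$ equally likely labels, $k$ accuracy evaluations produce a bias of at most $\tilde O(\sqrt{k/(Kn)}+k/n)$. They asked how fast a multiclass test set can really be overfit (Feldman et al., 2019b). Acharya and Suresh (2020) answered this for accuracy evaluations, with attacks that match the upper bound up to logarithms.

The question has remained open for the richer reports that are usual in multiclass problems. Suppose, for example, that each evaluation returns a confusion matrix. This has $K^2$ entries, so the information bound becomes $\tilde O(\sqrt{kK/n}+kK^2/n)$. For large $n$, the upper bound now grows like $\sqrt K$, while the bias of the best known attack decays like $1/\sqrt K$. These bounds do not even say whether having many classes helps or hurts.

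We show that neither is tight. For large $n$ the bias has order $\sqrt{k\ln K/n}$. Reporting the diagonal of the matrix already removes the protection given by many classes, and reporting all the other entries costs only a further factor $\sqrt{\ln K}$.

**Why the information bound is loose.** To improve a prediction, the analyst wants information about one label at that example. A confusion matrix gives a label histogram on each of $K$ sets of examples, and a histogram treats all labels alike. Most of its information therefore concerns labels that will not be predicted. The difficulty is to prove this for exact counts and adaptive queries. Exact counts can reveal individual labels, and adaptivity breaks the symmetry between labels.

**Relation to previous results.** The closest works are Feldman et al. (2019a) and Acharya and Suresh (2020). The former remark that their upper bound applies to any feedback of bounded length. To our knowledge this gives the best previous upper bound for confusion matrices. Our first attack extends the block attack of the latter. To interpolate between accuracy and the full matrix we use the *error types* of Adams, Shawe-Taylor and Guedj (2024), which are the cells of a partition of the prediction–label pairs.

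Allouah and Duchi (2026) also study richer feedback. They ask how much data a mechanism needs to maintain a leaderboard under all weightings of several criteria, whereas we study exact reports. Histogram queries appear in the pooled data problem (Scarlett and Cevher, 2017; El Alaoui et al., 2019), where the aim is to reconstruct the labels. Here we must control a small advantage over guessing.

The proof adapts several known techniques. Averaging likelihood ratios over independent summands is a discrete form of the projection argument for Fisher information (Stam, 1959; Blachman, 1965). We also use the coupling of Mineka (1973), a sequential coupling in the manner of Marton (1996), and the chain-rule argument behind pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012).

**Outline.** Section 2 defines the model and Section 3 states the results. Section 4 constructs the attacks. Section 5 proves the main bound, and Section 6 discusses what remains open. The longer proofs are in Appendix A.

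## 2 Notation

Throughout, $n\ge K\ge2$ and $k\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $u$ for the uniform distribution on $[K]$ and $H^2(p,q)=\sum_\ell(\sqrt{p(\ell)}-\sqrt{q(\ell)})^2$. Recall that $H^2(p,q)\le \mathrm{KL}(p\|q)$.

The labels $Y=(Y_1,\dots,Y_n)$ are independent with law $u$. The test inputs are public, so a classifier is a map $[n]\to[K]$. Its confusion matrix counts, for each pair $(z,\ell)$, the examples with prediction $z$ and label $\ell$.

An *analyst* has a random seed independent of $Y$. It submits classifiers $f_1,\dots,f_k$ in turn, sees the confusion matrix of each, and outputs $\hat f=f_{k+1}$. We write $A=(f_1,\dots,f_k)$ and $T=(A,\hat f)$. The *bias* of the analyst is
$$\varepsilon=\frac1n\sum_{i=1}^n\mathbb P(\hat f(i)=Y_i)-\frac1K .$$

Given a partition of $[K]^2$ into at most $M$ error types, we may restrict the analyst to seeing only the number of examples of each type. Then $I(Y;T)\le kM\ln(n+1)$. Let $\varepsilon_M$ be the largest bias over all such partitions and analysts. In particular, $\varepsilon_{K^2}$ is the largest bias achievable with confusion matrices.

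Fix $A$, a set $S\subseteq[n]$, a labelling $y$ and a time $t\in\{0,\dots,k\}$. Suppressing $A$, we define three objects.

- $N_S^t(y)$ is the list of confusion matrices of $f_1,\dots,f_t$, computed on $S$ only.
- $\Omega_S^t(y)$ is the set of labellings of $S$ that give the same list.
- For $i\in S$, $p_i^t(S,y)$ is the law of the label of $i$ in a uniform element of $\Omega_S^t(y)$.

We write $Y'$ for a copy of $Y$ independent of everything else. A *$\rho$-sample* of a set contains each element with probability $\rho$, independently of everything else. Let $r$ be a positive integer, $S$ a $1/r$-sample of $[n]$, and $G$ a $1/r$-sample of $[n]\setminus\{i\}$. For any function $F$,
$$\sum_i\mathbb E F(i,G\cup\{i\})=r\,\mathbb E\sum_{i\in S}F(i,S),\qquad \mathbb E_S\, I(Y_S;T)\le \frac{I(Y;T)}r.\tag{1}$$
The inequality holds because $S$ is one cell of a random partition into $r$ cells, and mutual information is superadditive over independent variables.

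## 3 Main result

Our main bound separates the cost of making $k$ evaluations from the cost of the information used.

**Theorem 1.** *Every analyst satisfies*
$$\varepsilon\le C\left(\sqrt{\frac{k\ln^3n}{n}}+\frac{I(Y;T)\ln^2n}{n}\right).$$

The first term does not depend on $K$. The theorem covers every report computed from the confusion matrix, including nonlinear ones such as per-class precision or macro-averaged $F_1$.

For comparison, we record the usual information bound in a form that we will need later.

**Lemma 1.** *If $w_1,\dots,w_n\in[0,1]$ are determined by $T$, then*
$$\mathbb E\sum_iw_i\mathbf 1\{\hat f(i)=Y_i\}\le I(Y;T)+\frac1K\,\mathbb E\sum_i(w_i+w_i^2).$$

*Proof.* Apply the Donsker–Varadhan inequality given $T$, and use $\ln(1+(e^w-1)/K)\le(w+w^2)/K$. ∎

Optimising over constant weights gives
$$\varepsilon\le2\sqrt{\frac{I(Y;T)}{Kn}}+\frac{2I(Y;T)}n.\tag{2}$$
Theorem 1 and (2) together give the right rate for every number of error types.

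**Theorem 2.** *Let $2\le M\le K^2$ and $k>\lceil\log_2K\rceil$. Then*
$$\frac{c\,\Psi}{\ln K}\le\varepsilon_M\le C\,\Psi\ln^3n,\qquad\text{where}\quad \Psi=\min\left\{1,\ \sqrt{\frac{k\min\{M,K\}}{Kn}}+\frac{kM}n\right\}.$$
*The upper bound holds for every $k\ge1$.*

The upper bound is (2) when $M\le K$ and Theorem 1 when $M>K$. The lower bound is proved in Section 4.

Thus, ignoring logarithms, one can release $\min\{\varepsilon^2n,\varepsilon n/K^2\}$ confusion matrices before the bias reaches $\varepsilon$. Bound (2) certifies only $\min\{\varepsilon^2n/K,\varepsilon n/K^2\}$. The two differ throughout the range $\varepsilon<1/K$, which is also the range at issue in Feldman et al. (2019b).

For large test sets we remove the logarithmic gap.

**Theorem 3.** *Let $K\le M\le K^2$ and $n\ge(kK)^{20}$. Then*
$$c\sqrt{\frac{k\ln(1+M/K)}n}\le\varepsilon_M\le C\sqrt{\frac{k\ln(1+M/K)}n}.$$

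We have not optimised the exponent 20. The upper bound is proved in Appendix A.3.

## 4 Construction of Matching Attacks

Both attacks use non-adaptive queries and then predict a most likely label for each example. In each partition below, all unlisted pairs form one further type. This type contains every pair with prediction $K$, so a query can ignore an example by predicting $K$ there.

**Proposition 1.** *For $2\le M\le K^2$,*
$$\varepsilon_M\ge c\min\left\{\sqrt{\frac{k\min\{M,K\}}{Kn}},\ \frac1K\right\}.$$
*Moreover, the lower bound of Theorem 3 holds.*

*Proof.* Put $a=\min\{M,K\}-1$ and $L=\max\{1,\lfloor M/K\rfloor\}$. Take as types the single pairs $(z,z+j\bmod K)$ with $z\in[a]$ and $0\le j<L$. There are $aL+1\le M$ types in all. One query gives the counts of $L$ labels on each of $a$ disjoint sets.

Form $B=\min\{ka,\lfloor n/K\rfloor\}$ disjoint blocks of size $b=\lfloor n/B\rfloor\ge K$, and obtain such counts $X_1,\dots,X_L$ on each block. Each count is binomial, with mean $b/K$ and variance $\sigma^2\ge b/(2K)\ge1/2$. Given the reports, the conditional means of the $K$ label counts in a block average to $b/K$. The best of them is therefore at least $\max\{b/K,X_1,\dots,X_L\}$, and
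$$n\varepsilon\ge B\,\mathbb E\big(\max_jX_j-b/K\big)_+ .$$
The fourth central moment of $X_1$ is at most $5\sigma^4$, so Hölder's inequality gives $\mathbb E(X_1-b/K)_+\ge c\sigma$. Since $B\sigma\ge\sqrt{Bn/(4K)}$, the first claim follows.

In the setting of Theorem 3, $B=k(K-1)$ and $\sigma\ge8(1+L)$. The standard Gaussian tail at $x\ge0$ is at least $e^{-x^2}/4$, so the Berry–Esseen theorem gives
$$\mathbb P\Big(X_j\ge b/K+\sigma\sqrt{\ln(1+L)}\Big)\ge\frac1{4(1+L)}-\frac1\sigma\ge\frac1{8(1+L)}.$$
Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). Hence at least one of these $L$ events occurs with probability at least $c$. This gives $n\varepsilon\ge c\sqrt{kn\ln(1+L)}$. ∎

When $L=1$, this attack reads only diagonal entries. For large $n$, reporting the number of correct predictions in each class therefore allows a bias of exact order $\sqrt{k/n}$.

**Proposition 2.** *For $2\le M\le K^2$ and $k\ge d:=\lceil\log_2K\rceil+1$,*
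$$\varepsilon_M\ge c\min\left\{1,\frac{kM}{n\ln K}\right\}.$$

*Proof.* Form $\lfloor n/K\rfloor$ blocks of size $K$. A given label occurs exactly once in a block with probability at least $1/e$. In that case $d$ counts locate it: one on the whole block, and one for each binary digit of the position. Each located label adds at least $1/2$ to $n\varepsilon$, and the other examples add a nonnegative amount.

If $M>K$, put $a=\lfloor(M-1)/K\rfloor<K$ and take as types the single pairs $(z,\ell)$ with $z\le a$. Then $d$ queries process all labels in $a$ blocks. We process $\min\{a\lfloor k/d\rfloor,\lfloor n/K\rfloor\}$ blocks and locate at least $K/e$ labels in each, on average.

If $M\le K$, put $L=M-1$ and $g=\lfloor(K-1)/L\rfloor$, so that $gL\ge K/4$. For $j\in[L]$, let type $j$ be $\{(z,(z-1)L+j):z\le g\}$. Then $d$ queries process one block and one of $g$ disjoint groups of $L$ labels. We complete $\min\{\lfloor k/d\rfloor,g\lfloor n/K\rfloor\}$ such tasks and locate at least $L/e$ labels in each, on average. ∎

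To obtain the lower bound of Theorem 2, let $x=\sqrt{k\min\{M,K\}/(Kn)}$. If $x\le1/K$, take the better of the two attacks. Otherwise $x\le Kx^2\le kM/n$, and Proposition 2 suffices.

## 5 Proof of the main bound

The proof has three steps. We first fix an example and split the others into $r$ groups. The bias at that example is bounded by an average of $r$ martingales, which has size about $r^{-1/2}$, plus a drift. We then choose $r$ for each example so that the drift would be negligible on fresh labels. This choice is the same for all $K$ labels, which is the source of the improvement over (2). Finally, we show that passing from fresh labels to the true labels costs only $\tilde O(I(Y;T))$ in total.

We begin with the independence that survives adaptivity.

**Lemma 2.** *Fix a partition $S_1,\dots,S_m$ of $[n]$. Given the seed and $(N^t_{S_j}(Y))_{j\le m}$, the classifiers $f_1,\dots,f_{t+1}$ are determined, and $Y$ is uniform on $\prod_j\Omega^t_{S_j}(Y)$.*

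*Proof.* The matrices of the cells sum to the matrix seen by the analyst, so they determine the successive classifiers. By induction on $t$, a labelling produces a given history exactly when it has the given counts in each cell for the given classifiers. ∎

Fix $i$ and a partition $G_1,\dots,G_r$ of $[n]\setminus\{i\}$. Let $\mathcal F_t$ be generated by the seed, $Y_i$ and $(N_{G_j}^t(Y))_{j\le r}$. Define
$$\pi_j^t=p_i^t(G_j\cup\{i\},Y),\qquad Z_j^t=\min\left\{16,\ \frac1{K\pi_j^t(Y_i)}\right\}.$$
Write the Doob decomposition as $1-Z_j^t=\Gamma_j^t+D_j^t$. Here $\Gamma_j$ is a martingale, $D_j$ is predictable, and both start at zero. A bar denotes the average over $j$. Call a time $\tau\in\{0,\dots,k\}$ *admissible* if each event $\{\tau=t\}$ is determined by $f_1,\dots,f_{t+1}$.

**Proposition 3.** *Let $\tau$ be admissible.*

*(a) Each $Z_j$ is a supermartingale, so $D_j$ is nondecreasing. The variables $Z_1^{t+1},\dots,Z_r^{t+1}$ are independent given $\mathcal F_t$.*

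*(b) For every event $E$ determined by $T$,*
$$\mathbb P(E,\hat f(i)=Y_i)-\frac{\mathbb P(E)}K\le\mathbb E\big[\mathbf 1\{E,\hat f(i)=Y_i\}(\bar\Gamma^k+\bar D^k)\big].$$

*(c) For every label $\ell$, $\ \mathbb E[\mathbf 1\{Y_i=\ell\}D_j^\tau]=\mathbb E(1/K-16\pi_j^\tau(\ell))_+$.*

*(d) If $r\ge\ln n$, then $\mathbb E\big(\bar\Gamma^\tau-32\sqrt{(\ln n)/r}\big)_+\le24/n$.*

*Proof.* Fix $j$. Let $\mathcal H_t$ be generated by the seed and the counts up to time $t$ on $G_j\cup\{i\}$ and on each other group. By Lemma 2, $\pi_j^t$ is the law of $Y_i$ given $\mathcal H_t$. Also $\mathcal F_t=\mathcal H_t\vee\sigma(Y_i)$.

(a) Bayes' rule gives
$$\mathbb E\left[\frac1{\pi_j^{t+1}(\ell)}\,\Big|\,\mathcal H_t,Y_i=\ell\right]=\frac{\mathbb P(\pi_j^{t+1}(\ell)>0\mid\mathcal H_t)}{\pi_j^t(\ell)}\le\frac1{\pi_j^t(\ell)}.$$
Truncating from above preserves the supermartingale property. Given $\mathcal F_t$, each $Z_j^{t+1}$ is a function of $Y_{G_j}$, and these vectors are independent by Lemma 2.

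(b) Both $E$ and $\hat f$ are $\mathcal H_k$-measurable, so $\mathbb E[\mathbf 1\{E,\hat f(i)=Y_i\}Z_j^k]\le\mathbb P(E)/K$. Now average over $j$.

(c) The time $\tau$ is a stopping time for both filtrations. By optional stopping, the left side equals
$$\frac1K-\mathbb E[\mathbf 1\{Y_i=\ell\}Z_j^\tau]=\frac1K-\mathbb E\min\{16\pi_j^\tau(\ell),1/K\}.$$

(d) The process $U_t=1-Z_j^t/16$ is a submartingale in $[0,1]$ with martingale part $\Gamma_j/16$. Let $\mu=\mathbb E[U_{t+1}\mid\mathcal F_t]\ge U_t$ and $\theta\in[0,1]$. Then
$$\theta(U_{t+1}-\mu)-\theta^2(U_{t+1}^2-U_t^2)\le\zeta:=(U_{t+1}-\mu)\big(\theta-\theta^2(U_{t+1}+\mu)\big).$$
We have $|\zeta|\le\theta|U_{t+1}-\mu|\le1$ and $\mathbb E[\zeta\mid\mathcal F_t]=-\theta^2\operatorname{Var}(U_{t+1}\mid\mathcal F_t)$. Since $e^\zeta\le1+\zeta+\zeta^2$, it follows that $\mathbb E[e^\zeta\mid\mathcal F_t]\le1$.

Multiply over $j$, using (a), and over the times before $\tau$. The squares telescope, which gives
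$$\mathbb E\exp(\theta r\bar\Gamma^\tau/16)\le\exp(\theta^2r).$$
With $\theta=\sqrt{(\ln n)/r}$, Markov's inequality gives $\mathbb P(\bar\Gamma^\tau>32\theta+x)\le e^{-\theta rx/16}/n$. Integrate over $x\ge0$ and use $\theta r\ge\ln2$. ∎

Part (c) suggests measuring how far a distribution falls below uniform by the convex function
$$\Delta_a(p)=\sum_\ell\big(1/K-a\,p(\ell)\big)_+ .$$

**Definition 1.** Fix $A$, and let $G$ be a $1/(4r)$-sample of $[n]\setminus\{i\}$. Example $i$ is *$r$-safe at time $t$* if
$$\mathbb E_{G,Y'}\,\Delta_{5/4}\big(p_i^t(G\cup\{i\},Y')\big)\le1/n .$$
Let $\tau_{i,r}$ be the last time $t\le k$ at which this holds. Let $r_i$ be the largest $r\in\{1,2,4,\dots\}$ with $r\le n$ and $\tau_{i,r}=k$. If there is none, put $r_i=0$ and $1/r_i=\infty$.

Every example is safe at time zero. By Jensen's inequality, safety at one time implies safety at all earlier times. Hence $\tau_{i,r}$ is admissible.

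The next two lemmas are proved in Appendices A.1 and A.2. The first says that most examples are safe for large $r$. The second transfers safety from $Y'$ to the true labels.

**Lemma 3.** *For every $A$, $\ \sum_i\min\{1,1/r_i\}\le CkK^2\ln^2n$.*

**Lemma 4.** *For every positive integer $r$, with $G$ a $1/r$-sample of $[n]\setminus\{i\}$,*
$$\sum_i\mathbb E\,\Delta_{16}\big(p_i^{\tau_{i,r}}(G\cup\{i\},Y)\big)\le C\big(1+I(Y;T)\ln n\big).$$

The important feature of Lemma 4 is that its right side does not grow with $r$.

*Proof of Theorem 1.* Put $w_i=\min\{1,32\sqrt{(\ln n)/r_i}\}$. Fix $i$ and a power of two $r\le n$ with $32\sqrt{(\ln n)/r}<1$. Assign the other examples to $r$ groups independently and uniformly. On the event $\{r_i=r\}$ we have $\tau_{i,r}=k$, so Proposition 3 gives
$$\begin{aligned}\mathbb P(r_i=r,\hat f(i)=Y_i)-\frac{\mathbb P(r_i=r)}K\le{}&\mathbb E\big[w_i\mathbf 1\{r_i=r,\hat f(i)=Y_i\}\big]\\&+\frac{24}n+\mathbb E\,\Delta_{16}\big(p_i^{\tau_{i,r}}(G_1\cup\{i\},Y)\big).\end{aligned}$$
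For the other possible values of $r_i$ we have $w_i=1$, and the first term on the right is already an upper bound.

Sum over $i$ and over the $O(\ln n)$ values of $r$. Lemmas 4 and 1 yield
$$n\varepsilon\le\frac2K\,\mathbb E\sum_iw_i+I(Y;T)+C\ln n\,\big(1+I(Y;T)\ln n\big).$$
By Cauchy–Schwarz and Lemma 3, $\sum_iw_i\le(n\sum_iw_i^2)^{1/2}\le CK\sqrt{nk\ln^3n}$. The factors of $K$ cancel, and the theorem follows. ∎

## 6 Perspectives

We have determined how fast confusion matrices can overfit a uniformly labelled test set. The square-root term in the bias grows with the number of reported counts until there are about $K$ of them, and after that it grows only logarithmically. Further counts do their damage through the linear term, by revealing individual labels.

Two gaps remain. Outside the range of Theorem 3, our bounds differ by logarithmic factors. The attack for the linear term also needs about $\log_2K$ queries, so Theorem 2 does not settle smaller $k$.

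The assumption of uniform labels matters. Suppose the labels are split into $K/2$ equally frequent pairs, and the analyst knows the pair of each example. One matrix then measures about $K^2/2$ blocks, and the block attack has bias of order $K\sqrt{k/n}$ for large $n$. It would be useful to know the rate as a function of the analyst's prior knowledge.

## A Proofs

### A.1 Proof of Lemma 3

Here $A$ is fixed, and we abbreviate $N_S^k(Y')$ to $N_S$. With $G$ a $\rho$-sample of $[n]\setminus\{i\}$, define
$$\iota_i(\rho)=\mathbb E_G\,I(Y'_i;N_{G\cup\{i\}}).$$
This is nonincreasing in $\rho$, since enlarging $G$ adds independent noise.

Give the examples independent uniform marks in $[0,1]$, and reveal their labels in decreasing order of mark. If $i$ has mark $\rho$, the examples that follow it form a $\rho$-sample. The chain rule therefore gives
$$\sum_i\int_0^1\iota_i(\rho)\,d\rho=I(Y';N_{[n]})\le kK^2\ln(n+1).\tag{3}$$

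We claim that, for $s=\lceil C\ln n\rceil$ with $C$ large enough,
$$\iota_i\big(1/(4rs)\big)\le1/8\quad\Longrightarrow\quad i\text{ is $r$-safe at time }k.\tag{4}$$
Granting this, an example that is not $r$-safe at time $k$ has $\int\iota_i\ge1/(32rs)$. Apply this with $r=1$ if $r_i=0$, and with $r=2r_i$ if $0<2r_i\le n$. In all cases,
$$\min\{1,1/r_i\}\le64s\int_0^1\iota_i(\rho)\,d\rho+\frac2n,$$
and the lemma follows from (3).

To prove (4), split a $1/(4r)$-sample $G$ at random into $G_1,\dots,G_s$, each a $1/(4rs)$-sample. Fix labels $\ell\ne\ell'$. Let $v\neq0$ be the change in $N_{\{i\}}$ when the label of $i$ changes from $\ell$ to $\ell'$. Let $b(G_j)$ be one minus the total variation distance between the laws of $N_{G_j}$ and $N_{G_j}+v$. This quantity is nondecreasing in the set $G_j$.

Permuting the labels permutes the columns of every confusion matrix. Hence the $K$ conditional laws of $N_{G_j\cup\{i\}}$ given $Y'_i$ all have the same relative entropy to their average, namely $I(Y'_i;N_{G_j\cup\{i\}})$. By the triangle, Pinsker and Jensen inequalities, the hypothesis of (4) gives $\mathbb E\,b(G_j)\ge1/2$.

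Now condition on the groups. Let $\mu$ be the law of $N_{G_j}$ and put $\nu(x)=\min\{\mu(x),\mu(x+v)\}$. Then $\nu$ has mass $b(G_j)$, and $\mu(x)\ge\frac12\nu(x)+\frac12\nu(x-v)$. So, with probability $b(G_j)$, we may generate $N_{G_j}$ as a draw from the normalised $\nu$ plus $v$ times an independent fair bit.

Do this independently in each group, and let $m$ be the number of bits used. Then $N_G=N'+Bv$, where $B$ is $\mathrm{Bin}(m,1/2)$ given $(N',m)$. For such a variable, $\mathbb P(B+1=x)/\mathbb P(B=x)=x/(m+1-x)$. Hoeffding's inequality thus gives, for every set $F$,
$$\mathbb P(B+1\in F)\le\tfrac54\,\mathbb P(B\in F)+Ce^{-cm}.$$

The indicators of membership in the groups are negatively associated. For nonnegative nonincreasing functions of disjoint sets of such variables, the mean of the product is at most the product of the means (Dubhashi and Ranjan, 1998). Therefore
$$\mathbb Ee^{-cm}=\mathbb E\prod_j\big(1-(1-e^{-c})b(G_j)\big)\le\Big(\frac{1+e^{-c}}2\Big)^s .$$
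By the choice of $s$, every event $E$ determined by $(G,N_{G\cup\{i\}})$ satisfies
$$\mathbb P(E\mid Y_i'=\ell')\le\tfrac54\,\mathbb P(E\mid Y_i'=\ell)+1/n.$$
This also holds for $\ell'=\ell$. Write $p=p_i^k(G\cup\{i\},Y')$, take $E=\{\frac54Kp(\ell)<1\}$, and average over $\ell'$. The result is $\mathbb E(1-\frac54Kp(\ell))_+\le1/n$. Averaging over $\ell$ proves (4). ∎

### A.2 Proof of Lemma 4

Write $\tau_i=\tau_{i,r}$. We first fix a set $S$, and later take it to be a $1/r$-sample. For $i\in S$, put $q_i=p_i^{\tau_i}(S,Y)$. By Lemma 2, admissibility and the tower property, $q_i$ is the law of $Y_i$ given
$$\mathcal K_i=\sigma\big(\tau_i,\ f_1,\dots,f_{\tau_i},\ N_S^{\tau_i}(Y)\big).$$
We construct a partial labelling $X$ that is independent of $A$ but mostly agrees with $Y$. We then compare $q_i$ with a posterior computed from $X$.

**Step 1: the coupling.** Let $Q_i$ be the law of $Y_i$ given $A$ and $(Y_j:j\in S,\,j<i)$. Put $\kappa_i=\mathrm{KL}(Q_i\|u)$, so that $\mathbb E\sum_{i\in S}\kappa_i=I(Y_S;A)$.

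Let $\eta$ give mass $1/2$ to a blank symbol $\bot$ and mass $1/(2K)$ to each label. Couple $Y_i\sim Q_i$ with $X_i\sim\eta$ as follows. Give mass $\min\{Q_i(\ell),1/(2K)\}$ to the event $X_i=Y_i=\ell$, and couple the remaining masses independently. Given $(A,Y_S)$, draw the $X_i$ independently from the resulting kernels. Each $X_i$ has law $\eta$ given $A$ and the earlier pairs $(X_j,Y_j)$. Thus $X$ has law $\eta^{\otimes S}$ and is independent of $A$.

Let $\phi(x)=x\ln x-x+1$, so that $\kappa_i=\frac1K\sum_\ell\phi(KQ_i(\ell))$. For $x\ge0$,
$$(1/2-x)_++x\mathbf 1\{x>2\}+\phi\big((2x-1)_+\big)\le C\phi(x).$$
Indeed, $\phi$ vanishes only at 1, and the ratio of the left side to $\phi$ has finite limits at 1 and at infinity. Conditionally on $A$ and the earlier pairs, this has three consequences.

1. The probability that $X_i\notin\{\bot,Y_i\}$ is $\sum_\ell(1/(2K)-Q_i(\ell))_+\le C\kappa_i$.
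2. The probability that $Q_i(Y_i)>2/K$ is at most $C\kappa_i$. Outside this event, $\mathbb P(X_i=Y_i\mid A,Y_S)\ge1/4$.
3. The law $Q_i^\bot$ of $Y_i$ given $X_i=\bot$ satisfies $\mathrm{KL}(Q_i^\bot\|u)\le C\kappa_i$.

For the third, note that $Q_i^\bot$ is proportional to $z_\ell=(2KQ_i(\ell)-1)_+$. These numbers have average $\bar z\ge1$, and $\frac1K\sum_\ell\phi(z_\ell)=\bar z\,\mathrm{KL}(Q_i^\bot\|u)+\phi(\bar z)$.

**Step 2: the disagreements carry little information.** Let $J=\{i\in S:X_i\ne\bot\}$. Put $W_i=*$ if $X_i=Y_i$, and $W_i=(X_i,Y_i)$ otherwise. For every $t$, the list $N_S^t(Y)$ is determined by $A$, $W$ and $N_J^t(X)$.

The information $I(X;W\mid A,J)$ is at most the expected relative entropy of the law of $W$ given $(A,X)$ with respect to any reference law depending only on $J$. We choose a product reference law. For $i\notin J$, it is uniform on $\{\bot\}\times[K]$. For $i\in J$, it gives mass $1-1/n$ to $*$ and mass $1/(nK^2)$ to each pair of labels.

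Apply the chain rule to the pairs $(X_i,W_i)$ in increasing order of $i$. The variable $X_i$ contributes nothing, since its conditional law is $\eta$. Bound the contribution of $W_i$ by consequence 3 when $X_i=\bot$, and otherwise by its cross-entropy and consequence 1. Coordinate $i$ contributes at most $C\kappa_i+1/n+C\kappa_i\ln(nK^2)$. Since $K\le n$,
$$I(X;W\mid A,J)\le C\,I(Y_S;A)\ln n+|S|/n.\tag{5}$$

**Step 3: revealing labels.** Split $J$ into $J_1$ and $J_2$ by independent fair coins. Order the examples by $\tau_i$, breaking ties by index. Let $\mathcal G_i$ be generated by $A$, $J_1$, $J_2$, $N_J^{\tau_i}(X)$, and the $X_j$ for which $j\in J_1$ precedes $i$.

For $i\in J_1$, let $\gamma_i$ be the law of $X_i$ given $\mathcal G_i$, and let $\alpha_i$ be its law given $\mathcal G_i$ and $W$. Once $(A,J_1,J_2)$ is fixed, each of these $\sigma$-fields contains the preceding one and the preceding label. The chain rule gives
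$$\mathbb E\sum_{i\in J_1}\mathrm{KL}(\alpha_i\|\gamma_i)\le I(X;W\mid A,J).\tag{6}$$

Any two distributions $\alpha,\gamma$ on $[K]$ satisfy
$$\Delta_2(\alpha)\le6\Delta_{5/4}(\gamma)+84\,\mathrm{KL}(\alpha\|\gamma).\tag{7}$$
To see this, consider a label with $\alpha(\ell)<1/(2K)$, which contributes at most $1/K$ to the left side. If $\gamma(\ell)\le2/(3K)$, it contributes at least $1/(6K)$ to $\Delta_{5/4}(\gamma)$. Otherwise it contributes at least $1/(84K)$ to $H^2(\alpha,\gamma)$.

Conditioning also on all the other labels in $J_1$ turns $\gamma_i$ into $p_i^{\tau_i}(J_2\cup\{i\},X)$. By Jensen's inequality,
$$\mathbb E\sum_{i\in J_1}\Delta_{5/4}(\gamma_i)\le\mathbb E\sum_{i\in J_1}\Delta_{5/4}\big(p_i^{\tau_i}(J_2\cup\{i\},X)\big).\tag{8}$$

**Step 4: returning to the true labels.** Let $O_i=\{i\in J_1,\ X_i=Y_i\}$ and $o_i=\mathbb P(O_i\mid\mathcal K_i)$. Both $O_i$ and $\mathcal K_i$ are determined by $\mathcal G_i$ and $W$. Hence $q_i(\ell)\ge\mathbb E[\mathbf 1_{O_i}\alpha_i(\ell)\mid\mathcal K_i]$ for each $\ell$, which implies
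$$\Delta_{16}(q_i)\le(1-8o_i)_++8\,\mathbb E[\mathbf 1_{O_i}\Delta_2(\alpha_i)\mid\mathcal K_i].\tag{9}$$
By consequence 2, $\mathbb P(O_i\mid A,Y_S)\ge1/8$ outside an event of probability at most $C\,\mathbb E\kappa_i$. Since $\mathcal K_i\subseteq\sigma(A,Y_S)$, Jensen's inequality gives $\mathbb E(1-8o_i)_+\le C\,\mathbb E\kappa_i$.

Now let $S$ be a $1/r$-sample. Given $A$ and the event $i\in J_1$, the set $J_2$ is a $1/(4r)$-sample of $[n]\setminus\{i\}$, and $X$ is uniform on $J_2\cup\{i\}$. Example $i$ is $r$-safe at time $\tau_i$, so the average over $S$ of the right side of (8) is at most $\mathbb E|J_1|/n=1/(4r)$. Combining (5)–(9),
$$\mathbb E\sum_{i\in S}\Delta_{16}(q_i)\le C\ln n\ \mathbb E_S\,I(Y_S;A)+\frac Cr .$$
The two parts of (1) complete the proof. ∎

### A.3 Proof of the upper bound in Theorem 3

Fix a partition into $M$ types and an analyst restricted to it. We may assume that the analyst is deterministic and that $\varepsilon\ge0$. Put $h=kM\ln(n+1)$ and $h_*=kK^2\ln(n+1)$.

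Lemma 2 and Proposition 3 use only two properties of the counts: they add over disjoint sets, and they determine the next classifier. Both results therefore hold with type counts in place of confusion matrices. In this section $\Omega$, $\mathcal F$, $\pi$, $Z$, $\Gamma$ and $D$ refer to type counts. The functions $\iota_i$ of Appendix A.1 still refer to full confusion matrices.

**Step 1: variance.** Let $\xi_j^t=\Gamma_j^t-\Gamma_j^{t-1}$ and
$$V_j=\sum_{t=1}^k\Big((\xi_j^t)^2+\mathbb E[(\xi_j^t)^2\mid\mathcal F_{t-1}]\Big).$$
Since $|1-Z_j^t|\le15$, the conditional mean increment of $(1-Z_j^t)^2$ is at least $\mathbb E[(\xi_j^t)^2\mid\mathcal F_{t-1}]-30(D_j^t-D_j^{t-1})$. Hence
$$\mathbb E[V_j\mid Y_i]\le2\,\mathbb E[(1-Z_j^k)^2+30D_j^k\mid Y_i].$$
Checking the behaviour at 0, 1 and infinity shows that, for $x\ge0$,
$$x\big(1-\min\{16,1/x\}\big)^2+(1-16x)_+\le C(\sqrt x-1)^2.\tag{10}$$
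Taking $x=K\pi_j^k(\ell)$ and using Proposition 3(c), we obtain for every label $\ell$
$$\mathbb E[\mathbf 1\{Y_i=\ell\}(V_j+D_j^k)]\le C\,\mathbb E\Big(\sqrt{\pi_j^k(\ell)}-\sqrt{1/K}\Big)^2.\tag{11}$$
This also applies to any fixed sequence of queries.

**Step 2: choosing $r$.** Let $R$ be the sequence of reports. With $G$ a $\rho$-sample of $[n]\setminus\{i\}$, put
$$\beta(\rho)=\sum_i\mathbb E_G\,I\big(Y_i;R\mid Y_{[n]\setminus(G\cup\{i\})}\big),\qquad\beta_*(\rho)=\mathbb E_A\sum_i\iota_i(\rho).$$
Both functions are nonincreasing. By the argument for (3), their integrals are at most $h$ and $h_*$ respectively. Hence
$$\sum_{r\ge1}\frac1{r(r+1)}\left(\frac{\beta(1/r)}h+\frac{\beta_*(1/r)}{h_*}\right)\le2 .$$
The sum of $1/(r+1)$ over $n^{1/4}\le r\le n^{1/3}$ is at least $c\ln n$. Some $r$ in this range therefore satisfies
$$\beta(1/r)\le CrkM,\qquad\beta_*(1/r)\le CrkK^2.\tag{12}$$

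Fix this $r$. Draw $i$ uniformly from $[n]$, assign the other examples to $r$ groups at random, and put $V=r^{-2}\sum_jV_j$. By Lemma 2, $\pi_j^k$ is the law of $Y_i$ given $R$ and the labels outside $G_j\cup\{i\}$. Summing (11) over $\ell$ and using (12) gives
$$\mathbb EV\le\frac{CkM}n,\qquad\mathbb E\bar D^k\le\frac{CrkM}n\le C\sqrt{\frac kn}.\tag{13}$$
The last inequality uses $r\le n^{1/3}$ and $(kK)^2\le n^{1/10}$.

**Step 3: variance at the predicted label.** Let $E=\{\hat f(i)=Y_i\}$. We claim that
$$\mathbb E[\mathbf 1_EV]\le CkK/n.\tag{14}$$

By Lemma 2, the conditional expectations in $V_j$ are averages over the sets $\Omega^{t-1}_{G_j}(Y)$. So $V_j=v_i(A,S,Y_S)$ for $S=G_j\cup\{i\}$, where the function $v_i$ does not depend on how $A$ was chosen. Let $S$ be a $1/r$-sample of $[n]$, and define
$$\Phi(y)=\sum_{i\in S}\mathbf 1\{\hat f(i)=y_i\}\,v_i(A,S,y_S).$$
By (1), claim (14) says that $\mathbb E\Phi(Y)\le CkK$.

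First consider fresh labels. Fix $T$ and apply (11) with $\ell=\hat f(i)$. The function $(\sqrt p-\sqrt{1/K})^2$ is convex in $p$, so the right side of (11) can only increase when type counts are replaced by confusion matrices. After this replacement it is the same for every $\ell$, by symmetry. Its average over the group is thus at most $C\iota_i(1/r)/K$. By (1) and (12),
$$\mathbb E\Phi(Y')\le\frac{C\beta_*(1/r)}{rK}\le CkK.$$

To transfer this to $Y$, we show that $\Phi(Y)\le Ckh$ with high probability. Condition on $S$ and the labels outside it. Write $\Omega^t=\Omega_S^t(Y)$ and $I_t=\ln(K^{|S|}/|\Omega^t|)$, which is nondecreasing in $t$. The possible sets $\Omega^k$ partition $[K]^S$ into at most $e^h$ cells, so $\mathbb P(I_k>2h)\le e^{-h}$. Given $\Omega^t$, the vector $Y_S$ is uniform on it. Its marginals $p_i$ satisfy $\sum_{i\in S}H^2(p_i,u)\le I_t$.

Suppose $I_t\le2h$, and let $g_i:[K]\to[0,225]$ be functions determined by $\Omega^t$ with $\sum_i\mathbb E_{p_i}g_i\le Ch$. Since $u\le2p_i+2(\sqrt{p_i}-\sqrt u)^2$ pointwise, also $\sum_i\mathbb E_ug_i\le Ch$. Under the product law, Chernoff's bound gives $\sum_ig_i(Y_i)\le Ch$ outside an event of probability $e^{-3h}$. Given $\Omega^t$, this event has probability at most $e^{-h}$.

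For each $i\in S$, form the process $Z$ with the group $S\setminus\{i\}$. Apply the preceding observation twice, taking $g_i(Y_i)$ to be first $(1-Z^t)^2$ and then $\mathbb E[(1-Z^{t+1})^2\mid\Omega^t,Y_i]$. By (10), the sums of their conditional means are at most $CI_t$ and $C\,\mathbb E[I_{t+1}\mid\Omega^t]\le C(I_t+h)$, as required. Moreover,
$$(\xi^t)^2+\mathbb E[(\xi^t)^2\mid\mathcal F_{t-1}]\le2(1-Z^t)^2+3\,\mathbb E[(1-Z^t)^2\mid\mathcal F_{t-1}].$$
A union bound over $t$ shows that $\Phi(Y)\le Ckh$ outside an event of probability $(2k+1)e^{-h}\le3k/n^2$. We always have $\Phi\le Ckn$.

By (1) and Pinsker's inequality, the laws of $(S,T,Y_S)$ and $(S,T,Y'_S)$ are within total variation distance $\sqrt{h/r}$. Consequently,
$$\mathbb E\Phi(Y)\le\mathbb E\Phi(Y')+Ckh\sqrt{h/r}+Ck^2/n\le CkK,$$
where we used $r\ge n^{1/4}$ and $(kK)^2\le n^{1/10}$. This proves (14).

**Step 4: conclusion.** As in Bercu and Touati (2008), we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. Applied to the increments $\lambda\xi_j^t/r$, together with Proposition 3(a), it gives $\mathbb E\exp(\lambda\bar\Gamma^k-\lambda^2V/2)\le1$ for every real $\lambda$.

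Thus $\cosh(\lambda\bar\Gamma^k)e^{-\lambda^2V/2}$ has mean at most 1. It is also at least $1-\lambda^2V/2$ everywhere. Its integral over $E$ is therefore at most $\mathbb P(E)+\lambda^2\mathbb EV/2$. Using $e^x\le2\cosh x$ and Jensen's inequality,
$$\lambda\,\mathbb E[\bar\Gamma^k\mid E]\le\frac{\lambda^2}2\,\mathbb E[V\mid E]+\ln\left(2+\frac{\lambda^2\,\mathbb EV}{\mathbb P(E)}\right).$$

Put $\Lambda=\ln(1+M/K)\ge\ln2$ and $\lambda=\sqrt{n\Lambda/(kK^2)}$. Since $\mathbb P(E)\ge1/K$, bounds (13) and (14) show that the right side is at most $C\Lambda+\ln(2+C\Lambda M/K)\le C\Lambda$. Hence
$$\mathbb E[\bar\Gamma^k\mid E]\le CK\sqrt{k\Lambda/n}.$$
Lemma 1 with all weights equal to 1 gives $\mathbb P(E)\le2/K+h/n\le C/K$. Finally, Proposition 3(b) and (13) yield
$$\varepsilon\le\mathbb P(E)\,\mathbb E[\bar\Gamma^k\mid E]+\mathbb E\bar D^k\le C\sqrt{\frac{k\ln(1+M/K)}n}.\qquad∎$$
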